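\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\pos}{\mathrm{pos}}

\title{On the long-term stability of schedulers for structured parallel computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queueing theory looks for policies that keep the backlog bounded whenever any policy can. For structured parallel computations, where new work is dictated by an unknown dag, Rito and Paulino proposed a stability criterion that compares consecutive rounds. They asked for a scheduler that avoids the accumulation of work and keeps the guarantees of Work Stealing.

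We show that an online scheduler can prevent accumulation throughout the execution whenever an offline scheduler can. We consider arbitrary dags with unit-time nodes and out-degree at most two. The \emph{load} of a schedule is its peak number of discovered but unexecuted nodes. Let $S$ be the least load of an offline schedule, and $T_B$ the least length of an offline schedule of load at most $B$. We give an online scheduler with load at most $2^S-1$, regardless of the size $T_1$ of the dag. This bound is exactly optimal for deterministic schedulers, and optimal within a factor of $8$ for randomized ones. We then give a variant of Work Stealing for $P$ synchronous shared-memory processors. For any budget $B\ge\max\{S,\log_2P\}$, it has load at most $(4B+1)^{S-1}$ and expected running time $O(T_1/P+T_B)$, scheduling costs included. On nested fork-join computations it makes the same decisions as Work Stealing. For fixed $S\ge3$ and large enough $P$, no online scheduler with this running time can guarantee an exponent smaller than $S-2$.
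\end{abstract}

\section{Introduction}
\label{sec:intro}

A scheduler of structured computations has to keep processors busy without creating more unfinished work than the machine can hold. Work Stealing (WS) does both for fully strict computations, in which a thread passes results only to its parent. On $P$ processors, it runs a computation with work $T_1$ and span $T_\infty$ in expected time $O(T_1/P+T_\infty)$, using at most $P$ times the serial space~\cite{BL99}. The time bound holds for all dags of out-degree two~\cite{ABP01}, but the space bound does not. A thread that keeps spawning tasks, or a producer that is faster than its consumer, makes WS accumulate work in proportion to the length of the execution. This happens even when another order of execution would hold only two tasks at a time.

For independent tasks with random arrivals, the accepted goal is \emph{stability}: the backlog should not grow with time~\cite{BFG03}. The strongest results of this kind give one policy that is stable whenever some policy is~\cite{TE92}. Rito and Paulino~\cite{RP18} pointed out that structured computations have no comparable goal or method, since their work is generated by the dag and not by a random source. They introduced \emph{algorithm short-term stability}, which asks for a negative drift in rounds with many idle processors. They proved that WS lacks this property and that a Work Stealing and Spreading algorithm (WSS) has it. They left open whether the accumulation can be avoided without giving up the time, communication and space bounds of WS.

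A condition on single rounds does not bound the backlog of a whole execution, and WSS too can accumulate work without limit (Lemma~\ref{lem:ws}). We therefore ask the long-term question. \emph{If a computation can be run, and run quickly, with little unfinished work, can a scheduler that does not know the dag do so too?} A scheduler cannot tell which task will fork next, or which one a blocked consumer is waiting for, and it cannot undo a fork. One might expect its mistakes to add up over a long execution. We prove that they need not.

Let the load of a schedule be the largest number of nodes that are, at the same time, discovered and not yet executed. Let $S$ be the least load of any schedule of the dag, and $T_B$ the least length of a schedule of load at most $B$. Our contributions are the following.
\begin{itemize}
\item A long-term criterion, \emph{universal stability} (Section~\ref{sec:criterion}). It requires the load to be bounded by a function of $S$, on every dag of out-degree two.

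\item A method for meeting this criterion (Section~\ref{sec:method}). We give each node a \emph{debt}, the number of forks above it that still have unfinished work on their other side, and postpone the nodes of large debt. This yields load at most $2^S-1$ without any knowledge of the dag. Given a budget $B\ge S$, it yields a schedule of length at most $T_1/P+T_B$ and load at most $\sum_{i<S}\binom Bi$. For a computation made of $w$ threads whose edges are marked, the load is also at most $w(B+1)$. These lengths do not count the cost of choosing nodes.

\item An algorithm, \emph{Throttled Work Stealing}, that applies the method with constant overhead on a synchronous shared-memory machine (Section~\ref{sec:tws}). For $B\ge\max\{S,\log_2P\}$ it has load at most $(4B+1)^{S-1}$, expected running time $O(T_1/P+T_B)$, and an expected $O(PT_B)$ steal attempts. It makes the same decisions as WS on nested fork-join computations, and on any computation where the load of WS cannot exceed $2B$.

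\item Lower bounds (Section~\ref{sec:limits}). The bound $2^S-1$ is exactly optimal for deterministic schedulers, and randomization gains at most a factor of $8$. For fixed $S\ge 3$, and $P$ large relative to the constant in the time bound, the exponent $S-1$ is within one of optimal and $T_B$ cannot be replaced by $T_\infty$.
\end{itemize}
As far as we know, these are the first online guarantees for arbitrary dags that bound the unfinished work independently of both $T_1$ and $T_\infty$.

\section{A criterion for the long-term behavior of computation schedulers}
\label{sec:criterion}

A \emph{computation} is a finite dag $G=(V,E)$ with one root and out-degree at most two, whose nodes are unit-time instructions. In-degrees are arbitrary. We allow several sinks; adding a common sink changes the loads defined below by at most one. We write $T_1=|V|$, and $T_\infty$ for the number of nodes on a longest path.

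\begin{definition}
A \emph{prefix} is a set $J\subseteq V$ that contains the predecessors of its nodes. A node outside $J$ is \emph{pending} at $J$ if it is the root or has a predecessor in $J$. The set of pending nodes is $\partial J$. A pending node is \emph{ready} if all its predecessors are in $J$, and \emph{waiting} otherwise.
\end{definition}

\begin{definition}
A \emph{schedule} of \emph{length} $T$ is a chain of prefixes $\emptyset=I_0\subseteq\dots\subseteq I_T=V$ in which every node of $I_{t+1}\setminus I_t$ is ready at $I_t$. It uses $\max_t|I_{t+1}\setminus I_t|$ processors. Its \emph{load} is $\max_t|\partial I_t|$.
\end{definition}

The pending nodes represent what a runtime has to store: runnable tasks, suspended threads, and values that have been produced but not consumed. Only the ready ones are counted in~\cite{RP18}, so our upper bounds apply to that count too. Remark~\ref{rem:ready} shows why the waiting nodes cannot be left out of the benchmark.

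\begin{definition}
The \emph{minimum load} $S=S(G)$ is the least load of a schedule of $G$. For $B\ge S$, let $T_B$ be the least length of a schedule of load at most $B$, on any number of processors.
\end{definition}

Every $P$-processor schedule of load at most $B$ has length at least $\max\{T_1/P,T_B\}$. Also, $T_B\ge T_\infty$, with equality for large $B$.

An \emph{online} scheduler initially knows only the root. When it executes a node, it learns the successors of that node and which of them have become ready. The names of nodes carry no information. A randomized scheduler is run on a dag that is fixed in advance.

\subsection{Universal stability}

\begin{definition}
An online scheduler for $P$ processors is \emph{universally stable} if there is a function $f$ such that it completes every computation $G$ with expected load at most $f(S(G))$.
\end{definition}

In other words, if some schedules have bounded load on a family of ever longer computations, then so does the scheduler. Neither algorithm studied in~\cite{RP18} has this property. In both, a processor that enables two nodes continues with the first, and no other processor can take that node away.

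\begin{lemma}
\label{lem:ws}
For every $P\ge2$ and $n\geq 1$ there is a computation with $S\le2$ on which WS and WSS reach more than $n/2$ ready nodes. There is another with $S\le2$ on which they reach load at least $n$ while at most two processors are ever busy.
\end{lemma}
\begin{proof}
Take a path $a_1,\dots,a_n$, and let each $a_i$ also start a separate path of $2P$ nodes, with $a_{i+1}$ as its first successor. Finishing each side path before moving on gives load $2$. In WS and WSS, one processor executes $a_1,\dots,a_n$ in the first $n$ rounds. Meanwhile the others finish fewer than $n/2$ side paths, and each unfinished one has a ready node.

For the second computation, let the root start two paths, first $a_1,\dots,a_n$ and then $c_1,\dots,c_{2n}$, and add the edges $(a_i,c_{n+i})$. Executing $a_i$ just before $c_{n+i}$ gives load $2$. At most two nodes are ever ready together. WS and WSS execute $a_n$ in round $n+1$, after which $c_{n+1},\dots,c_{2n}$ are all pending.
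\end{proof}

For $P\ge8$, the second computation stays at all times in the range of idle ratios for which WSS is short-term stable. So that property does not imply universal stability.

\section{A method to bound the load of online schedulers}
\label{sec:method}

Limiting the total number of pending nodes does not work. A scheduler may fill its allowance with nodes that cannot be completed for a long time, and then have no room for the work that would release them. We instead limit a quantity attached to each node.

\subsection{The live tree}

When a node other than the root becomes pending, the scheduler gives it a \emph{parent}, which is one of its executed predecessors. The parent may be replaced later. The only restriction in this section is that $u$ can become the parent of $v$ only in the step in which $u$ is executed. In particular, the parent of a ready or executed node is final.

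\begin{definition}
The \emph{live tree} is the union of the paths, along parent edges, from the root to the pending nodes. Its leaves are exactly the pending nodes. A node with two children in the live tree is \emph{branching}. The \emph{debt} $d(v)$ of a pending node $v$ is the number of branching nodes on the tree path from the root to $v$.
\end{definition}

We need three facts about debts. The first describes how they change.

\begin{lemma}
\label{lem:evolve}
Consider one step. The debt of a node that remains pending and keeps its parent does not increase. A node that receives $u$ as its parent has, after the step, debt at most one more than the debt of $u$ before the step.
\end{lemma}
\begin{proof}
Let $J$ be the prefix before the step. It suffices to show that a node $x\in J$ that is branching after the step was branching before it. Let $y$ be a child of $x$ in the new live tree. Follow a tree path from $y$ to a leaf, and let $z$ be its first node outside $J$. The parents of the nodes from $y$ to $z$ lie in $J$, so they were assigned before the step. Hence $z$ was pending, and $y$ was a child of $x$ in the old live tree.
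\end{proof}

The second fact says that the nodes an efficient offline schedule would execute next have small debt, no matter what else the online scheduler has executed.

\begin{lemma}
\label{lem:compare}
Let $J$ be the set of executed nodes, $I\subseteq J$ a prefix, and $v\in\partial J$. If $j$ nodes of the tree path from the root to $v$ lie outside $I$, then
\[d(v)\le|\partial I|+j-2.\]
In particular, let $(I_t)$ be a schedule of load at most $B$, and suppose $I_t\subseteq J$. Then every pending $v\in I_{t+h}$ has $d(v)\le B+h-2$.
\end{lemma}
\begin{proof}
The first node of the path that is outside $I$ belongs to $\partial I$. Now let $x\in I$ be a branching node on the path. A tree path leads from $x$, through its other child, to a pending node. That node is outside $I$, so this side path also contains a node of $\partial I$. Apart from their starting points, the side paths are disjoint from each other and from the main path. So at most $|\partial I|-1$ branching nodes of the main path lie in $I$. At most $j-1$ lie outside $I$, because $v$ is not branching.

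For the last claim, the nodes of the path outside $I_t$ all lie in $I_{t+h}$, and the schedule executes them in different steps. Hence $j\le h$.
\end{proof}

The third fact says that small debts force a small load. For integers $b\ge0$ and $s\ge1$ define
\[\Phi(b,s)=\sum_{i=0}^{s-1}\binom bi\le\min\{2^b,(b+1)^{s-1}\}.\]
Then $\Phi(0,s)=\Phi(b,1)=1$, and $\Phi(b,s)=\Phi(b-1,s-1)+\Phi(b-1,s)$ in all other cases.

\begin{lemma}
\label{lem:count}
If every pending node has debt at most $b$, then at most $\Phi(b,S)$ nodes are pending.
\end{lemma}
\begin{proof}
Regard the live tree $H$ as a computation of its own. A schedule of $G$ restricts to a schedule of $H$, and a node pending in the restriction is pending in $G$. So $S(H)\le S$. We prove by induction on $b$ that a tree with minimum load at most $s$, and at most $b$ branching nodes on each path, has at most $\Phi(b,s)$ leaves.

This is clear if there is no branching node. Otherwise let $H_1$ and $H_2$ be the subtrees below the topmost one. By restriction, both have minimum load at most $s$. Suppose both have minimum load exactly $s$. In any schedule of the tree there are then times $t_1$ and $t_2$ at which $H_1$ and $H_2$, respectively, have at least $s$ pending nodes. Say $t_1\le t_2$. At time $t_1$ the subtree $H_2$ is unfinished and so has a pending node, which makes the load at least $s+1$. This is a contradiction. Hence one subtree has minimum load at most $s-1$, and there are at most $\Phi(b-1,s-1)+\Phi(b-1,s)$ leaves.
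\end{proof}

\subsection{The performance of a throttled greedy scheduler}

The \emph{throttled greedy scheduler} with budget $B$ calls a ready node \emph{eligible} if its debt is less than $B$. In each step it executes any $P$ eligible nodes, or all of them if there are fewer.

\begin{theorem}
\label{thm:greedy}
\leavevmode
\begin{enumerate}
\item If $B\ge S$, the throttled greedy scheduler produces a schedule of length at most $T_1/P+T_B$ and load at most $\Phi(B,S)$.
\item If it starts with $B=1$, and increases $B$ by one whenever no node is eligible, then it completes every computation with load at most $2^S-1$. In particular, it is universally stable.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:evolve}, no debt ever exceeds the current budget. So Lemma~\ref{lem:count} bounds the load by $\Phi(B,S)$.

Suppose $B\ge S$, and fix a schedule $(I_t)$ of load at most $B$ and length $T_B$. Let $J\ne V$ be the set of executed nodes, and let $t$ be the largest index with $I_t\subseteq J$. The nodes of $I_{t+1}\setminus J$ are ready, and by Lemma~\ref{lem:compare} they are eligible. So each step either executes $P$ nodes or increases $t$. This proves the first part.

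It also shows that some node is always eligible once $B\ge S$. In the second part, therefore, $B$ never exceeds $S$, and the load is at most $\Phi(S,S)=2^S-1$.
\end{proof}

For a network of boundedly many threads, such as a pipeline with a fixed number of stages, the load is linear in the budget.

\begin{corollary}
Suppose $V$ is partitioned into $w$ directed paths, called threads, and the scheduler sees which edges belong to threads. For $B\ge S$, the throttled greedy scheduler can choose parents so that its load is also at most $w(B+1)$.
\end{corollary}
\begin{proof}
When $u$ is executed, make it the parent of the next node of its thread, and of any other successor that has no parent. Any two executed nodes of a thread then lie on a common tree path. Hence the executed nodes of the live tree are covered by at most $w$ paths from the root, each ending at a node with a pending child $y$. Every other pending node whose parent is on such a path hangs from its own branching node above $y$. There are at most $d(y)\le B$ of these.
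\end{proof}

\section{A Throttled Work Stealing algorithm}
\label{sec:tws}

Theorem~\ref{thm:greedy} ignores the cost of finding eligible nodes. This cost matters. Computing one debt takes up to $B$ operations, whereas a schedule of load $B$ has a speedup of at most $B$. Moreover, completing one node can lower the debts of most of the others. We now obtain a constant overhead by examining debts only once every $B$ rounds, and by postponing nodes in groups.

As in~\cite{RP18}, the processors run synchronously and share a memory with read, write and compare-and-swap instructions. Concurrent reads are allowed, and one of several concurrent updates to a cell takes effect. Executing a node takes constant time and reports its successors and those that it \emph{enabled}. Each node is enabled by exactly one predecessor, one of the last to be executed. Random choices and the allocation of a record take constant time. Deques are those of~\cite{ABP01}. In particular, if several processors try to steal from a non-empty deque in the same phase, at least one succeeds.

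Throttled Work Stealing (TWS) has a positive integer budget $B\ge\log_2P$. An executed node $u$ becomes the parent of a successor $v$ if it enables $v$, or if $v$ has no parent yet. Each processor has a deque and an \emph{assigned} node, as in WS. It also has a second deque, its \emph{reserve}, holding at most $B$ nodes. Every other ready node is either in a shared \emph{pool}, or is \emph{parked} in a \emph{bundle}. The \emph{list} of a processor consists of the nodes of its deque from top to bottom, followed by its assigned node. Initially the root is assigned to one processor.

The execution is divided into \emph{epochs}, each made of $B$ rounds followed by a \emph{review}. A round has three synchronized phases of constant length.
\begin{description}
\item[Phase I] A processor with no assigned node takes the top node of its reserve, if there is one, as its assigned node.
\item[Phase II] A processor with an assigned node executes it. Every other processor is a \emph{thief} and chooses a victim uniformly at random. If the victim's reserve is empty, the thief targets the victim's deque. Otherwise it targets the deque or the reserve according to a fair coin. It tries to remove the top node, which on success becomes its assigned node.
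\item[Phase III] A processor that enabled two nodes assigns the first to itself and pushes the second onto the bottom of its deque. If it enabled one node, it assigns that node. If it executed a node and enabled none, it assigns the bottom node of its deque, if any.
\end{description}
A review performs the following three operations in order.
\begin{description}
\item[Release] Every bundle whose \emph{head} has debt less than $2B$ is dissolved, and its nodes are added to the pool.
\item[Park] Each processor removes from its list the nodes of debt at least $2B$. If there are any, they form a new bundle whose head is the first of them. If the assigned node was removed, the bottom node of the deque, if any, replaces it.
\item[Refill] Nodes are moved from the pool to the bottoms of the reserves, until the pool is empty or every reserve has $B$ nodes.
\end{description}
We regard each round as one step of a schedule. A processor with no assigned node always has an empty deque.

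We begin with the counterpart of the structural lemma of~\cite{ABP01}.

\begin{lemma}
\label{lem:list}
Let $v_1,\dots,v_m$ be the list of a processor between rounds. For $i<m$, the parent of $v_i$ lies on the tree path from the root to the parent of $v_{i+1}$. Consequently $d(v_1)\le\dots\le d(v_m)$ and $m\le d(v_m)+1$.
\end{lemma}
\begin{proof}
The property is preserved when nodes are removed from a list, when a node enters an empty list, and when $v_m$ is replaced by nodes whose parent is $v_m$. No other changes occur. Each $v_i$ with $i<m$ therefore hangs from its own branching node above $v_m$, in the order of the list.
\end{proof}

\begin{lemma}
\label{lem:invariant}
At the start of every epoch, the nodes in lists have debt less than $2B$, the nodes in reserves and in the pool have debt less than $3B$, and the parked nodes have debt at least $2B$. After every round, all pending nodes have debt less than $4B$.
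\end{lemma}
\begin{proof}
We use induction on the epochs. Suppose the first statement holds at the start of an epoch. By Lemma~\ref{lem:evolve}, after $i$ of its rounds, every unparked ready node has debt less than $3B+i$. The same holds for every node that received a parent in those rounds. Other debts do not increase, so the second statement holds throughout the epoch.

Consider a bundle of two or more nodes that is created in the review of this epoch. Its head was in a deque and has debt at least $2B$. So it was not in that deque at the start of the epoch. Nodes enter a deque only when they are enabled, so the parent of the head was executed during the epoch. Let $v$ be another node of the bundle. By Lemma~\ref{lem:list}, there is a tree path from the parent of the head to the parent of $v$. Its nodes were executed in different rounds of the epoch, so there are at most $B$ of them. Hence, for as long as the bundle exists,
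\[d(\mathrm{head})\le d(v)\le d(\mathrm{head})+B-1.\]
These inequalities thus hold for all bundles. It follows that released nodes have debt less than $3B$, and that the nodes of the remaining bundles have debt at least $2B$. Parking restores the claim about lists.
\end{proof}

Next we bound the number of steal attempts. The idea is to follow an optimal offline schedule $B$ steps at a time. The nodes of its next $B$ steps are never parked, so a potential argument in the style of~\cite{ABP01} applies to them.

\begin{lemma}
\label{lem:steals}
If $B\ge S$, the expected number of steal attempts until the last node is executed is $O(PT_B)$.
\end{lemma}
\begin{proof}
Fix a schedule $(I_t)$ of load at most $B$ and length $T=T_B$. Let $\tau(v)$ be the least $t$ with $v\in I_t$, and put $t_j=\min\{jB,T\}$. For $0\le j<\lceil T/B\rceil$, \emph{stage} $j$ consists of the epochs at whose start all of $I_{t_j}$, but not all of $I_{t_{j+1}}$, has been executed.

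Fix a non-empty stage $j$, and call the unexecuted nodes of $I_{t_{j+1}}$ \emph{urgent}. An urgent node can only be enabled by an urgent node. By Lemma~\ref{lem:compare}, ready urgent nodes have debt at most $2B-2$ throughout the stage. By Lemma~\ref{lem:invariant}, they are never parked.

Define the position of a ready urgent node by
\[
\pos(v)=\begin{cases}
2i&\text{if $v$ is the $i$-th node from the top of a deque or reserve,}\\
2i+1&\text{if $v$ is assigned to a processor whose deque has $i$ nodes,}\\
2B&\text{if $v$ is in the pool.}
\end{cases}
\]
Give $v$ the weight $2^{4(t_{j+1}-\tau(v))+\pos(v)}$, and let $\Psi$ be the total weight of the ready urgent nodes. Then $\Psi\ge1$ as long as an urgent node remains.

No operation increases the position of a ready urgent node. In particular, parking removes a suffix of a list that contains no urgent node, and refilling puts a node at position at most $2B$. Consider a round with $k$ thieves, and a ready urgent node $v$ just after Phase~I.
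\begin{itemize}
\item If $v$ is assigned, it is executed. It enables at most two urgent nodes, each with a larger value of $\tau$ and with position at most $\pos(v)+2$. Their total weight is at most $2\cdot2^{-4+2}=1/2$ times that of $v$.
\item If $v$ is in a deque or reserve, some thief targets it with probability at least $1-(1-\frac1{2P})^k\ge\frac k{4P}$. In that case $v$ moves up, or is stolen and gets position $1$. Either way its weight is at least halved.
\item If $v$ is in the pool, every reserve had $B$ nodes at the start of the epoch. Then the epoch has no thieves, so $k=0$.
\end{itemize}
Let $\Psi'$ be the potential after Phase~I of the next round. We have shown that $\Ex[\Psi']\le(1-\frac k{8P})\Psi$, conditionally on the past.

Let $g(x)=x$ for $0\le x\le1$, and $g(x)=1+\ln x$ for $x\ge1$. This function is concave, so $g(\Psi')\le g(\Psi)+(\Psi'-\Psi)/\Psi$ when $\Psi\ge1$. Hence $\Ex[g(\Psi')]\le g(\Psi)-\frac k{8P}$. Since $g\ge0$, the expected number of attempts until the last urgent node is executed is at most $8P\,g(\Psi_0)$, where $\Psi_0$ is the potential at the start of the stage. That moment is reached with probability one, because in each round every processor executes a node or makes an attempt.

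By Lemmas~\ref{lem:count}, \ref{lem:list} and~\ref{lem:invariant}, there are at most $2^{4B}$ ready nodes and all positions are at most $8B$. So $g(\Psi_0)=O(B)$. Finishing the last epoch of the stage adds at most $PB$ attempts. If $T>B$, summing over the $\lceil T/B\rceil$ stages gives $O(PT)$. If $T\le B$, there is one stage. It starts with the root alone, so $g(\Psi_0)=O(T)$, and we stop counting when its last urgent node is executed.
\end{proof}

It remains to pay for the reviews. An epoch creates at most $P$ bundles, so we can afford $O(B)$ operations on a bundle over its lifetime. The debt of a head falls fewer than $4B$ times, so it is enough to handle each decrease with a constant amount of work. The next lemma does this, and is proved in Appendix~\ref{app:review}.

\begin{lemma}
\label{lem:review}
TWS can be implemented so that each round takes $O(1)$ machine steps and the reviews take $O(\Ex[N])$ expected machine steps in total, where $N$ is the number of rounds. Reviews make no steal attempts. If the load is $M$, the scheduler uses $O(B(M+P))$ words of memory.
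\end{lemma}

We also want to know when throttling has no effect. A computation is \emph{nested fork-join} if it is built from single nodes by series composition, which adds an edge from the sink of one part to the root of another, and by parallel composition, which places two parts between a new fork node and a new join node. The following lemma is proved in Appendix~\ref{app:fj}.

\begin{lemma}
\label{lem:fj}
In any execution of a nested fork-join computation, every ready node has debt at most $S-1$.
\end{lemma}

We can now state the main result.

\begin{theorem}
\label{thm:tws}
Let $G$ be any computation, and let $B\ge\max\{S,\log_2P\}$. On $P$ synchronous processors, TWS with budget $B$ has the following properties.
\begin{enumerate}
\item In every execution, its load is at most $\Phi(4B,S)\le(4B+1)^{S-1}$.
\item It executes $G$ in $O(T_1/P+T_B)$ expected machine steps, with $O(PT_B)$ expected steal attempts. The constants are absolute.
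\item If $G$ is nested fork-join, or if the load of WS on $G$ cannot exceed $2B$, then no node is ever parked and the rounds of TWS are exactly those of WS.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Lemmas~\ref{lem:invariant} and~\ref{lem:count}. In each round every processor executes a node or makes a steal attempt. So Lemma~\ref{lem:steals} gives $\Ex[N]\le T_1/P+O(T_B)$, and Lemma~\ref{lem:review} gives the second part.

Until a node is parked, the reserves are empty and the rounds are those of WS. Parking needs a ready node of debt at least $2B$. For nested fork-join computations, Lemma~\ref{lem:fj} rules this out. In general, each branching node above $v$ leads to a different pending node, so $d(v)$ is less than the number of pending nodes. This proves the third part.
\end{proof}

In the cases of the third part, TWS inherits the load and steal bounds of WS, and its running time up to a constant factor. The load guarantee does not require knowing $S$.

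\begin{corollary}
Start TWS with any budget $B_0\ge\max\{1,\log_2P\}$. Whenever a review leaves all ready nodes parked, double the budget, dissolve all bundles and refill. The resulting scheduler completes every computation with load at most $\Phi(4\max\{B_0,S\},S)$, and so it is universally stable. If $B_0\ge S$, the budget never changes.
\end{corollary}
\begin{proof}
As in the proof of Theorem~\ref{thm:greedy}, some ready node has debt less than $S$. So doubling happens only when $2B<S$, and the budget never exceeds $\max\{B_0,S\}$. After doubling, all debts are less than twice the new budget, so Lemma~\ref{lem:invariant} continues to hold. Every epoch executes a node, since it starts with a node that is assigned or in a reserve.
\end{proof}

\section{The limits of online schedulers}
\label{sec:limits}

The bounds of this section hold for all online schedulers, even if their decisions cost nothing. They use one gadget. Given a tree with leaves $x_1,\dots,x_n$ from left to right, \emph{attaching a consumer} means adding a path $c_1,\dots,c_n$ and the edges $(x_i,c_i)$. If the tree is traversed depth first from left to right, and $c_i$ is executed right after $x_i$, the consumer adds at most one to the load.

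\begin{theorem}
\label{thm:exp}
Let $s\ge2$ and $P\ge1$. Every deterministic online scheduler has load at least $2^s-1$ on some tree with $S\le s$. Every randomized online scheduler has expected load more than $2^{s-3}$ on some computation with $S\le s$.
\end{theorem}
\begin{proof}
Against a deterministic scheduler, give two new successors to each of the first $2^s-2$ executed nodes. If further nodes are executed in the same step as the last of these, give each of them one new successor. Now $2^s-1$ nodes are pending; make them all sinks. A binary tree with $n$ leaves can be traversed with load at most $\lfloor\log_2n\rfloor+1$, by always finishing the subtree with fewer leaves first. So $S\le s$.

Against a randomized scheduler, attach a consumer to the complete binary tree with $n=2^{s-2}$ leaves. Then $S\le s$. Present the two successors of each tree node in a random order, so that $x_1$ is a uniformly random leaf of the tree as presented. Rank the leaves by time of execution, breaking ties by their presented order. Until $x_1$ is executed, each leaf reveals only a new waiting node. So the rank $K$ of $x_1$ is uniform on $\{1,\dots,n\}$. Just before $x_1$ is executed, each leaf $x_i$ of rank at most $K$ is pending, or else $c_i$ is. Hence some presentation gives expected load at least $(n+1)/2$.
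\end{proof}

A scheduler that also has to be fast needs a load polynomial in $B$, with a degree that grows with $S$.

\begin{theorem}
\label{thm:tradeoff}
Let $s\ge3$, $b\ge1$, $1\le k\le P$ and $B\ge2kb+s$. For every randomized online scheduler there is a computation with $S\le s$ on which
\[\Ex[\mathrm{length}]\ge\frac k{16}\Bigl(\frac{T_1}P+T_B\Bigr)\qquad\text{or}\qquad\Ex[\mathrm{load}]\ge\frac b8\,\Phi(b,s-2).\]
\end{theorem}
\begin{proof}
Let $H(a,r)$ be a single node if $a=0$ or $r=1$. Otherwise let it be a root with left subtree $H(a-1,r-1)$ and right subtree $H(a-1,r)$. This tree has height at most $a$ and $\Phi(a,r)$ leaves, and its left-to-right traversal has load at most $r$.

Take a path of $kb$ nodes, the \emph{spine}. Give each of them a copy of $H(b,s-2)$ as its left subtree, and attach a consumer. Let $\ell$ be the number of nodes so far. Divide the leaves into $k$ groups of $n=b\,\Phi(b,s-2)$ consecutive leaves. In each group, independently, choose a uniformly random leaf $x_i$ to be \emph{slow}, and subdivide the edge $(x_i,c_i)$ with $\ell$ new nodes. The left-to-right schedule has load at most $(s-2)+1+1=s$.

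An offline schedule can first execute the spine and the paths to the slow leaves, one node at a time. This leaves at most $2kb$ nodes pending. It then executes the $k$ long paths in parallel, and finally the remaining nodes in left-to-right order. Since $\partial(I\cup I')\subseteq\partial I\cup\partial I'$ for any prefixes $I$ and $I'$, its load is at most $2kb+s$. Its length is $2\ell$. As $T_1=(k+1)\ell$, we obtain $T_1/P+T_B\le4\ell$.

Now consider the online scheduler. Rank the leaves of group $j$ by time of execution, breaking ties by index, and let $K_j$ be the rank of its slow leaf. Up to the execution of that leaf, the scheduler behaves as it would if the group had no slow leaf. So $K_j$ is uniform on $\{1,\dots,n\}$. If $Z$ is the number of groups with $K_j>n/2$, then $\Ex[Z]\ge k/2$.

Let $\theta_j$ be the step in which the long paths of groups $1,\dots,j$ have all been finished, with $\theta_0=0$. Suppose the load is at most $n/2$ and $K_j>n/2$. We claim that the slow leaf of group $j$ is executed after step $\theta_{j-1}$. Otherwise, just before it is executed, an earlier long path is unfinished, so no consumer node of group $j$ has been executed. Each of the first $K_j$ leaves of the group is then pending, or has its own pending consumer node. This contradicts the bound on the load. The claim gives $\theta_j\ge\theta_{j-1}+\ell$.

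So in every execution, the load exceeds $n/2$ or the length is at least $\ell Z$. In both cases,
\[\frac{\mathrm{length}}{k\ell}+\frac{2\cdot\mathrm{load}}n\ge\frac Zk.\]
For some choice of the slow leaves, the left side has expectation at least $1/2$. One of its two terms then has expectation at least $1/4$.
\end{proof}

\begin{corollary}
Fix $c\ge1$, $s\ge3$ and $P>16c$. If an online scheduler with budget $B$ has expected length at most $c(T_1/P+T_B)$ on all computations with $S\le s$, then its expected load on one of them is $\Omega(B^{s-2})$ as $B\to\infty$. No online scheduler with expected length at most $c(T_1/P+T_\infty)$ on all computations is universally stable.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:tradeoff} with $k=\lfloor16c\rfloor+1$ and $b=\lfloor(B-s)/(2k)\rfloor$. For the second statement take $s=3$, use $T_\infty\le T_B$, and let $B$ grow.
\end{proof}

\begin{remark}
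\label{rem:ready}
Universal stability is impossible if only ready nodes are counted, both online and offline. Let $v_1,\dots,v_n$ be a complete binary tree of height $h$, listed in topological order. Let the root of the computation start two paths $a_1,\dots,a_n$ and $a'_1,\dots,a'_n$, presented in random order. Add a path $z_n,\dots,z_1,v_1$ and the edges $(a_i,v_i)$ and $(a'_i,z_i)$. Offline, execute the nodes $a'_i$, then the nodes $z_i$, and then $a_1,v_1,a_2,v_2,\dots$. At most two nodes are ever ready. Online, the two paths look alike until one of them ends. So with probability at least $1/2$, the node $a_n$ is executed no later than $a'_n$. Then nothing holds back the tree once $v_1$ is ready, and by the argument of Lemma~\ref{lem:count} at least $h+1$ of its nodes are ready at some time.
\end{remark}

\section{Related work}
\label{sec:related}

The closest work in aim is that of Rito and Paulino~\cite{RP18}, from which we take the question and the synchronous setting. Stability of work stealing under random arrivals was proved by Berenbrink \emph{et al.}~\cite{BFG03}. Our criterion is modeled on the throughput optimality of Tassiulas and Ephremides~\cite{TE92}, and its name comes from adversarial queueing~\cite{AAF01}. In those settings the scheduler does not control the arrivals. Here it does, but it cannot see the consequences of its choices.

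Blumofe and Leiserson bounded the space of strict and fully strict computations~\cite{BL98,BL99}. They also showed that for general computations, even an offline schedule may be unable to combine linear speedup with space linear in $P$~\cite{BL98}. This is the reason to compare with $T_B$. Depth-first schedulers use space $S_1+O(PT_\infty)$, where $S_1$ is the space of a given serial order~\cite{BGM99}, and extend to computations with synchronization variables~\cite{BGMN97}. That bound is much better than ours for shallow dags, but it grows with the span and relies on a good serial order being supplied. When the whole graph is known, peak memory and its trade-off with time are studied in, for example, \cite{EMSV15,JPSVW23,LXF26}.

Throttling is well known for particular program structures. Parks~\cite{Par95} runs process networks in bounded memory, when that is possible, by limiting channel capacities and raising a limit at each artificial deadlock. We borrow this way of finding the budget. Channel capacities do not by themselves limit the number of processes created at run time. Lee \emph{et al.}~\cite{LLSSZ13} add a limit on the number of live pipeline iterations to WS and prove time and space bounds. They show that such a limit can cost speedup when iterations are uneven, and the slow leaves of Theorem~\ref{thm:tradeoff} exploit the same effect. Our rule needs no channels, iterations or other annotations.

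For trees, the minimum load is the register number of Ershov~\cite{Ers58}, also called the Strahler number, and the proof of Lemma~\ref{lem:count} uses its standard recurrence. Br\'azdil \emph{et al.}~\cite{BEKL10} compare online and offline space on one processor for trees generated by branching processes. In the subcritical case they find exponential tails online and doubly exponential tails offline. Theorems~\ref{thm:greedy} and~\ref{thm:exp} give a worst-case counterpart of this gap for all dags. A related $2^k$ bound, obtained with minimum cuts, appears in the work of Baswana \emph{et al.} on fault-tolerant reachability~\cite{BCR18}. The tree spanned by the active leaves is a familiar tool in layered graph traversal~\cite{FFK98}. The analysis of Theorem~\ref{thm:greedy} uses Graham's argument for list scheduling~\cite{Gra69}.

\section{Conclusion}

A structured computation that can be executed with bounded load can also be executed with bounded load online, at nearly the speed of the best offline schedule within a given budget. It is enough to postpone the nodes that have too many unfinished side branches above them. On a synchronous machine, WS can enforce this rule with constant overhead, and the rule leaves it unchanged on nested fork-join computations. The price is an exponential dependence on $S$, which no online scheduler can avoid in the worst case.

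This answers the long-term form of the question in~\cite{RP18}. We do not claim that TWS meets the one-round criterion of that paper. Our bound on communication counts steal attempts only, while the shared accesses and transfers made in reviews are charged to the running time. It remains open to close the gap between the exponents $S-2$ and $S-1$, to obtain constant overhead on an asynchronous machine, and to evaluate the rule in practice.

\appendix

\section{Full proofs for the results obtained in Section~\ref{sec:tws}}

\subsection{Full proof for Lemma~\ref{lem:review}}
\label{app:review}

We use two standard tools. Prefix sums of $n$ numbers take $O(n/P+\log P)$ steps. Also, $n$ integers from $\{1,\dots,n\}$ can be sorted on a CRCW PRAM in $O(\log n)$ time with $n/\log n$ processors, with high probability~\cite{RR89}. By simulating these processors, checking the result and restarting if needed, we can sort in $O(n/P+\log n+\log P)$ expected steps. Recall that $\log_2P\le B$.

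\paragraph{The stored tree.}
The scheduler stores a binary tree of records, with parent and child pointers and a sentinel above its root. Every internal record has two children. Each leaf either represents a pending node, which points to it, or is marked \emph{dead}.

When $u$ is executed and has no successor, its leaf is marked dead. Otherwise its leaf is replaced by one leaf per successor, under a new internal record if there are two. If $u$ becomes the parent of a successor $v$, the new leaf represents $v$, and the previous leaf of $v$, if any, is marked dead. If not, the new leaf is marked dead. Predecessors that do not enable $v$ compete by compare-and-swap to become its first parent, and the enabling predecessor acts after them. All this takes $O(1)$ steps in Phase~III. A processor marks at most $2B$ leaves in an epoch, and remembers them.

To \emph{delete} a dead leaf is to remove it and its parent record, and to attach its sibling to its grandparent. By induction on the rounds, deleting all dead leaves gives the live tree with its one-child nodes contracted. The depth of each leaf is then its debt, which is less than $4B$.

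Each head stores its debt as of the last review. Each record stores the number of heads in its subtree and, if that number is positive, a \emph{shortcut} to their lowest common ancestor. Rounds and deletions do not change the set of heads below a surviving record. They also never remove the target of a shortcut, which is a head or has heads on both sides. So counts and shortcuts remain valid until heads are added or released.

\paragraph{Deleting dead leaves.}
A review starts by deleting all dead leaves, with symmetry broken at random as in~\cite{MR85}. In a \emph{trial}, each processor that has dead leaves left selects the next one, and flags it with probability $1/2$. It deletes the leaf if it is flagged and no other leaf within distance four is flagged. Flags are then cleared. Simultaneous deletions touch disjoint records. Since the tree has bounded degree, a trial takes $O(1)$ steps, and each participant succeeds with at least a constant probability, whatever happened before. By a Chernoff bound and a union bound, all processors finish within $O(B+\log P)=O(B)$ trials with probability at least $1/2$. They check this with a prefix sum and repeat if necessary. The expected cost is $O(B)$.

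A deletion lowers by one the depth of exactly the leaves in the subtree of the sibling. If this subtree contains heads, the processor logs the sibling's shortcut. Rounds do not change the depth of a head. So the debt of a head has fallen, since the last review, by the number of log entries whose subtree contains it.

\paragraph{Releasing.}
Let $X$ be the number of pairs formed by a log entry and a head in its subtree. There are at most $2PB$ entries. Prefix sums of their counts divide the pairs evenly among the processors in $O(B)$ steps. A processor finds its first pair in $O(B)$ steps, by a binary search among the entries and a descent guided by the counts. It then lists its share by a depth-first traversal that moves from a record to the shortcuts of its two children. The traversed trees have heads as leaves, two children at each internal node, and height less than $4B$. So this takes $O(B+X/P)$ steps.

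Next, each pair writes its index into a field of its head. In a second pass, each pair reads that field. This gives keys in $\{1,\dots,X\}$ that are equal exactly for pairs with the same head. Sorting by key gives the multiplicity of each head, which is subtracted from its stored debt. Since $X\le4B\cdot2^{4B}$, the expected cost is $O(B+X/P)$.

A prefix sum collects the $Y$ heads whose debt is now less than $2B$. Their bundles are handled in batches of $P$, one bundle per processor. A bundle has at most $B+1$ nodes: they hang from a tree path of at most $B$ nodes, by the proof of Lemma~\ref{lem:invariant}. So a batch is appended to the pool, which is an array used as a stack, in $O(B)$ steps.

After each batch, its heads are unmarked, and the counts and shortcuts above them are repaired. Each processor walks from its leaf to the root and recomputes both fields of each record from its two children. The processors know the depths of their leaves and move in lockstep by depth, deepest first, so those that meet write equal values. This takes $O(B)$ steps per batch.

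\paragraph{Parking and refilling.}
By Lemma~\ref{lem:list}, all nodes of a list hang, in order, from the path between the root and the assigned node. One traversal of this path gives all their debts in $O(B)$ steps. The at most $P$ new heads store their debts, and form one more batch for the repair of counts and shortcuts. For refilling, a prefix sum of the vacancies in the reserves tells each processor which nodes, at most $B$, to take from the end of the pool.

\paragraph{Total cost.}
Given the state at its start, a review takes $O(B+X/P+BY/P)$ expected steps. There are at most $N/B$ reviews before the last node is executed, and so at most $PN/B$ bundles. Each bundle is released at most once. Its head occurs in fewer than $4B$ pairs overall, since each pair lowers its debt. Hence $\sum X\le4PN$ and $\sum BY\le PN$ in every execution, and the total expected cost is $O(\Ex[N])$. Growing the pool by doubling does not affect this bound.

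Finally, the stored tree has $O(M+PB)$ records. The deques, reserves and logs take $O(PB)$ words, the pool and the bundles take $O(M)$, and the pairs take $O(BM)$. \qed

\subsection{Full proof for Lemma~\ref{lem:fj}}
\label{app:fj}

Let $v$ be ready, and let $e$ be the number of parallel compositions that contain $v$ in one of their two parts. Let $I$ be the set of proper ancestors of $v$ in $G$. It is a prefix of executed nodes, and $\partial I$ consists of $v$ and the roots of the other parts of these $e$ compositions. Lemma~\ref{lem:compare} with $j=1$ gives $d(v)\le e$.

Now consider any schedule, just before it executes $v$. For each of the $e$ compositions, the fork has been executed and the join has not. So either the part not containing $v$ has a pending node, or the join is pending. These $e$ nodes differ from each other and from $v$. Hence $S\ge e+1$. \qed

\end{document}
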